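\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{notation}{Notation}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Lpos}{\mathcal{L}_{>0}}
\newcommand{\Lone}{\mathcal{L}_{=1}}
\newcommand{\Stwo}{\mathbf{\Sigma}^0_2}
\newcommand{\Ptwo}{\mathbf{\Pi}^0_2}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Spec}{\mathsf{Spec}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\halts}{\mathsf{halts}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\lin}{\ell_{\mathrm{in}}}
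\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[A short proof of $\Sigma^0_2$-completeness]
{A Short Proof of $\Sigma^0_2$-Completeness for Probabilistic B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Probabilistic B\"uchi automata, arithmetical hierarchy, counter
machines, Borel--Cantelli lemmas}

\begin{abstract}
Chadha, Sistla and Viswanathan proved that four problems about probabilistic
B\"uchi automata with rational transition probabilities are
$\Stwo$-complete: emptiness, universality and containment under the probable
semantics, and containment under the almost-sure semantics. We give a short
proof of this theorem, for every fixed alphabet with at least two letters. One
lemma gives all four upper bounds, and one pair of coin-tossing tests gives all
four lower bounds. No earlier result about probabilistic automata is used. In
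particular, the proof needs neither the Condon--Lipton automaton nor closure
under complementation.
\end{abstract}

\maketitle

\section{Introduction}

A finite-state system that tosses coins while it responds to an unending stream
of inputs is naturally described by a probabilistic B\"uchi automaton
(PBA)~\cite{BG05}. Each infinite input makes such an automaton $\cB$ produce a
random run, and the run is accepting if it keeps returning to final states. The
inputs on which this happens with positive probability form the \emph{probable
semantics} $\Lpos(\cB)$. Those on which it happens with probability one form the
\emph{almost-sure semantics} $\Lone(\cB)$.

Verification asks whether such a language is empty, is universal, or is
contained in another. Under the probable semantics these questions are
undecidable~\cite{BBG08}. Chadha, Sistla and Viswanathan determined their exact
complexity \cite[results (B) and (C) of the introduction]{CSV11}. For PBAs
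$\cB,\cB'$ with rational transition probabilities, over a fixed alphabet
$\Sigma$ with at least two letters, their theorem reads as follows.
\begin{enumerate}[(A)]
\item Each of the questions $\Lpos(\cB)=\emptyset$, $\Lpos(\cB)=\Sigma^\omega$
and $\Lpos(\cB)\subseteq\Lpos(\cB')$ is $\Stwo$-complete
(Theorem~\ref{thm:probable} below).
\item The question $\Lone(\cB)\subseteq\Lone(\cB')$ is $\Stwo$-complete
(Theorem~\ref{thm:alsure} below).
\end{enumerate}

The original proof has several layers. Hardness of emptiness starts from an
automaton of Condon and Lipton~\cite{CL89}, adds a Chernoff estimate for the
number of repetitions it needs, and then intersects two automata
from~\cite{BBG08} with a third that forces computations to grow. Universality
and containment rely on the effective complementation of PBAs~\cite{BBG08}.
Statement (B) also uses a translation into probabilistic Rabin automata,
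followed by a decomposition into almost-sure languages. Here we derive (A) and
(B) from three textbook facts: the Borel--Cantelli lemmas, L\'evy's zero-one
law, and the simulation of Turing machines by counter machines. There are two
ideas.

The first gives the upper bounds. Instead of certifying that some runs accept,
we certify the long-term behavior of almost every run. Such a certificate
describes rejection as well as acceptance, so nothing has to be complemented.

The second gives the lower bounds. We run a counter machine on the inputs
$0,1,2,\dots$ in turn, and allow arbitrary errors in its counters. A trace earns
one point for each halt and pays the total size of its errors. The profit is
unbounded exactly when the machine halts on every input. Two finite-state tests
turn the profit into a ratio of success probabilities $g/f$. All four problems
then express the same question: can $\sum g(w_i)$ diverge while $\sum f(w_i)$
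converges?

Section~\ref{sec:prelim} fixes notation and states the textbook facts.
Section~\ref{sec:probable} develops both ideas and proves (A), and
Section~\ref{sec:alsure} reads off (B). We conclude in Section~\ref{sec:conc}.
The other results of~\cite{CSV11}, on expressiveness and on decidable cases, are
not treated here.

\head{Related Work.}
The closest work is~\cite{CSV11}. Our certificate, a prefix followed by
increasingly reliable loops, extends its criterion for non-emptiness. The
exchange of quantifiers in Corollary~\ref{cor:upper} also comes from that paper.
The certificate is related to the decomposition-separation theorem for
non-homogeneous Markov chains, which Chatterjee and Tracol~\cite{CT12} applied
to find decidable classes of automata. We do not need that theorem.

Several ingredients of the lower bound have appeared before. Setting a
convergence condition against a divergence condition is the idea behind the
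undecidability proof of Baier, Bertrand and Gr\"o{\ss}er~\cite{BBG08,BGB12}.
Comparing unary numbers by means of very unlikely events goes back to
Freivalds~\cite{Fre81} and underlies~\cite{CL89}; see Rote~\cite{Rot24} for an
exposition. Czerwi\'nski et al.\ \cite[Appendix E of the full version]{CLMPW22}
check counter updates in a weighted automaton by factors of the form
$(2^{e}+2^{-e})/2$, and Lemma~\ref{lem:tests} uses the same device. Penalties
for false counter values are also familiar from tropical
automata~\cite{ABK11}. Whether a ratio of two weighted automata is bounded is
the big-O problem, which Chistikov et al.~\cite{CKMP22} proved undecidable.
These are undecidability arguments. What takes us to the second level of the
hierarchy is the accounting of errors in Lemma~\ref{lem:profit}.

Finally, Gimbert and Oualhadj~\cite{GO10} gave an elementary proof that the
value~1 problem on finite words is undecidable, which yields undecidability of
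emptiness for PBAs as well. The $\Stwo$-completeness of the isolation and
value~1 problems is due to~\cite{CSV13}; see the survey~\cite{Fij14}.

\section{Preliminaries}
\label{sec:prelim}

We write $\Nats=\{0,1,2,\dots\}$. The $j$th coordinate of a vector $x$ is
$x(j)$, and $\|x\|=\sum_j|x(j)|$. The finite alphabet $\Sigma$ is fixed and
contains the letters $0$ and $1$.

\head{Arithmetical Hierarchy.}
A set of finite strings is in $\Ptwo$ if it has the form
$\{u\mid\forall i\,\exists j\ \phi(u,i,j)\}$ with $\phi$ decidable. It is in
$\Stwo$ if its complement is in $\Ptwo$. Hardness always refers to computable
many-one reductions.

\head{Counter machines.}
A counter machine $M$ has finitely many locations, including an initial location
$\lin$ and a halting location $h\neq\lin$, and finitely many counters with
values in $\Nats$. Let $Z(x)$ be the set of coordinates at which the counter
vector $x$ vanishes. From a location $\ell\neq h$, the machine moves to
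$\nxt(\ell,Z(x))$ and adds $b(\ell,Z(x))$ to $x$. Here $b(\ell,Z)$ is an integer
vector of norm at most $1$ that decrements no counter in $Z$. We say that $M$
\emph{halts on $n$} if it reaches $h$ from $\lin$ with counters $(n,0,\dots,0)$.
It is \emph{total} if it halts on every $n$. It is \emph{monotone} if halting on
$n+1$ implies halting on $n$.

\begin{prop}
\label{prop:total}
For each $L\in\Stwo$ there is a computable map from strings $u$ to monotone
counter machines $M_u$ such that $u\in L$ iff $M_u$ is not total.
\end{prop}

\begin{proof}
Write the complement of $L$ as $\{u\mid\forall i\,\exists j\ \phi(u,i,j)\}$. On
input $n$, let $M_u$ search for a witness $j$ for each $i\le n$, and halt once
it has found them all. This program can be translated effectively into a counter
machine~\cite{Min67}.
\end{proof}

\head{Probability.}
We use the following facts~\cite{Wil91}. The \emph{Borel--Cantelli lemmas} say
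that if $\sum_n\Pr(E_n)<\infty$, then almost surely only finitely many of the
events $E_n$ occur, and that if the sum diverges and the events are independent,
then almost surely infinitely many occur. \emph{L\'evy's zero-one law} says that
if an event $E$ is measurable with respect to $X_0,X_1,\dots$, then
$\Pr(E\mid X_0,\dots,X_n)$ converges almost surely to the indicator
$\mathbf{1}_E$. Also, for numbers $p_n\in[0,1)$ we have $\prod_n(1-p_n)>0$ iff
$\sum_np_n<\infty$.

\subsection{Probabilistic B\"uchi automata}

\begin{defi}
A \emph{PBA} $\cB=(Q,q_s,Q_f,\delta)$ consists of a finite set $Q$ of states, an
initial state $q_s$, a set $Q_f\subseteq Q$ of final states, and a probability
distribution $\delta(q,a,\cdot)$ on $Q$ for each $q\in Q$ and $a\in\Sigma$. It
is a \emph{RatPBA} if all values of $\delta$ are rational.
\end{defi}

The \emph{run} on $\alpha=a_0a_1\cdots\in\Sigma^\omega$ is the Markov chain
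$X_0,X_1,\dots$ in which $X_0=q_s$ and $X_{n+1}$ is drawn from
$\delta(X_n,a_n,\cdot)$. Let $Y$ be the random set of states that it visits
infinitely often. The run is accepting if $Y\cap Q_f\neq\emptyset$. We put
$\alpha$ in $\Lpos(\cB)$ if this event has positive probability, and in
$\Lone(\cB)$ if it has probability $1$.

\begin{notation}
For $u\in\Sigma^*$, let $\post(q,u)$ be the set of states in which $\cB$ ends
with positive probability when it reads $u$ from $q$. The \emph{product} of two
PBAs runs both on the same input with independent coins. Its final states are
the pairs of final states.
\end{notation}

\section{Probable semantics}
\label{sec:probable}

We prove the upper bounds first and the lower bounds second. In both parts the
lemmas are stated so as to cover the almost-sure semantics too.

\subsection{Upper bounds}

Fix a PBA with state set $Q$. The \emph{spectrum} of an input $\alpha$ is
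\[
\Spec(\alpha)=\{I\subseteq Q\mid \Pr(Y=I)>0\text{ on input }\alpha\}.
\]
We shall describe the possible spectra in terms of finite words.

\begin{defi}
A \emph{frame} is a triple $(S,C,\lambda)$ with $C\subseteq S\subseteq Q$ and
$\lambda:C\to2^Q$. A path $q_0q_1\cdots q_k$, with $k\ge1$, is \emph{proper} for
the frame if $q_k\in C$ and
\[
q_0\in C\quad\Longrightarrow\quad
\lambda(q_0)=\lambda(q_k)=\{q_1,\dots,q_k\}.
\]
A non-empty word $v$ is an \emph{$\epsilon$-loop} if, for every $q\in S$, we
have $\post(q,v)\subseteq S$ and the random path from $q$ on $v$ is proper with
probability at least $1-\epsilon$.
\end{defi}

Informally, $S$ holds all of the probability mass and $C$ holds nearly all of it.
The label $\lambda(q)$ predicts the value of $Y$ for a run that is now at $q$.

\begin{lem}
\label{lem:spectrum}
A family $\cI\subseteq2^Q$ is the spectrum of some input iff there is a frame
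$(S,C,\lambda)$ such that $\cI=\{\lambda(q)\mid q\in C\}$, $S=\post(q_s,u)$ for
some $u\in\Sigma^*$, and an $\epsilon$-loop exists for every $\epsilon>0$.
\end{lem}

\begin{proof}
$(\Leftarrow)$ Let $v_j$ be a $3^{-j}$-loop and let $\alpha=uv_1v_2\cdots$.
Condition on the state $q\in S$ reached after $u$. The run is in $S$ at the
start of every $v_j$, so its path on $v_j$ is improper with probability at most
$3^{-j}$. By Borel--Cantelli, almost surely all these paths are proper from some
point on. Their endpoints then lie in $C$ and share one label, and each
subsequent path visits exactly the states in that label. Hence $Y\in\cI$ almost
surely.

If $q\in C$, then all the paths are proper with probability at least
$1-\sum_{j\ge1}3^{-j}=\frac12$, and in that case $Y=\lambda(q)$. Every $q\in C$
is reached after $u$ with positive probability, so $\Spec(\alpha)=\cI$.

$(\Rightarrow)$ Consider the run on an input with spectrum $\cI$. Since $Q$ is
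finite, there is an infinite set $T\subseteq\Nats$ along which the support of
$X_n$ is a fixed set $S$ and all the limits
\[
\pi(q,I)=\lim_{n\in T}\Pr(X_n=q,\ Y=I)\qquad(q\in Q,\ I\subseteq Q)
\]
exist. From now on $n$ and $m$ range over $T$.

Suppose that $\pi(q,I)>0$, so that $q\in S$. For $r\in S$ put
$\varphi_n(r)=\Pr(Y=I\mid X_n=r)$. The Markov property gives
$\varphi_n(X_n)=\Pr(Y=I\mid X_0,\dots,X_n)$. By L\'evy's law and bounded
convergence,
\[
(1-\varphi_n(q))\Pr(X_n=q,\ Y=I)\ \le\
\Exp\bigl[(1-\varphi_n(X_n))\mathbf{1}_{Y=I}\bigr]\ \longrightarrow\ 0 .
\]
Thus $\Pr(Y=I\mid X_n=q)\to1$. It follows that each $q$ has at most one $I$ with
$\pi(q,I)>0$. Let $C$ be the set of states that have one, and let $\lambda(q)$
be that $I$. Since $\sum_q\pi(q,I)=\Pr(Y=I)$, the labels are exactly the members
of $\cI$.

It remains to find an $\epsilon$-loop. Let $G_n$ be the event that $X_n\in C$
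and $\lambda(X_n)=Y$. By the definition of $C$ and $\lambda$, we have
$\Pr(G_n)\to1$. Let $V_n=\{X_k\mid k>n\}$, so that $\Pr(V_n=Y)\to1$. For
$q\in C$ the probability $\Pr(X_n=q)$ has a positive limit. We can therefore fix
$n$ with
\[
\Pr(G_n\text{ and }V_n=Y\mid X_n=q)\ge1-\epsilon/2
\qquad\text{for all }q\in C.
\]
Now that $n$ is fixed, each event $X_n=q$ with $q\in S$ has a fixed positive
probability. So for a large enough $m>n$,
\[
\Pr\bigl(G_m\text{ and }\{X_{n+1},\dots,X_m\}=V_n\bigm| X_n=q\bigr)
\ge1-\epsilon/2\qquad\text{for all }q\in S.
\]
Together these bounds show that, given $X_n=q\in S$, the path $X_n\cdots X_m$ is
proper with probability at least $1-\epsilon$. Let $v$ be the word read between
times $n$ and $m$. Both $X_n$ and $X_m$ have support $S$, so
$\post(q,v)\subseteq S$ for all $q\in S$. Hence $v$ is an $\epsilon$-loop, and
the first $n$ letters of the input serve as $u$.
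\end{proof}

\begin{cor}
\label{cor:upper}
The following problem is in $\Stwo$: given RatPBAs $\cB,\cB'$ and a Boolean
combination $L$ of $\Lpos(\cB)$, $\Lone(\cB)$, $\Lpos(\cB')$ and $\Lone(\cB')$,
decide whether $L$ is empty.
\end{cor}

\begin{proof}
Take spectra in the product of $\cB$ and $\cB'$. An input is in $\Lpos(\cB)$ iff
some member of its spectrum contains a pair whose first component is final. It
is in $\Lone(\cB)$ iff every member does. The same holds for $\cB'$ and second
components. Thus membership in $L$ can be computed from the spectrum. By
Lemma~\ref{lem:spectrum}, we can compute a finite list of frames such that
$L\neq\emptyset$ iff some frame $(S,C,\lambda)$ on the list satisfies
\[
\forall j\ \exists u,v\quad
\bigl(\post(q_s,u)=S\text{ and $v$ is a $3^{-j}$-loop}\bigr).
\]
The condition in parentheses is decidable, because the probabilities are
rational. The choice of frame may be moved inside $\forall j$. Indeed, if each
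$j$ has a frame, then one frame works for infinitely many $j$, and hence for all
$j$. So non-emptiness of $L$ is in $\Ptwo$.
\end{proof}

\subsection{Lower bounds}

It suffices to work with $\Sigma=\{0,1\}$, since an automaton can treat any
other letter as $0$. Fix a monotone counter machine $M$.

We first make $M$ run on $0,1,2,\dots$ in succession. Append a counter $z$ that
$M$ neither tests nor changes, and let $d$ be the resulting number of counters.
Give the location $h$ one instruction: go to $\lin$ and replace the counter
vector by $(z,0,\dots,0,z+1)$. Every step now has the form
\[
x\ \longmapsto\ A_\ell\,x+b(\ell,Z(x)),\qquad\|b(\ell,Z(x))\|\le1,
\]
where $A_\ell$ is the identity matrix for $\ell\neq h$, and
$A_hx=(x(d),0,\dots,0,x(d))$.

\begin{defi}
A \emph{trace} is any sequence $w=(x_1,\dots,x_m)$ of vectors in $\Nats^d$ with
$m\ge1$. Put $\ell_0=h$ and $x_0=0$, and for $1\le i\le m$ put
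\[
\ell_i=\nxt(\ell_{i-1},Z(x_{i-1})),\qquad
b_i=b(\ell_{i-1},Z(x_{i-1})),\qquad
e_i=x_i-A_{\ell_{i-1}}x_{i-1}-b_i .
\]
Let $\err(w)=\sum_i\|e_i\|$, and let $\halts(w)$ be the number of indices
$1\le i\le m$ with $\ell_i=h$.
\end{defi}

So the control believes whatever counter values the trace reports, and $e_i$ is
the error committed at step $i$. A small error can fake one halt. Returning to
an input on which $M$ really halts requires lowering $z$, and this costs as much
as it can earn. The next lemma makes this precise.

\begin{lem}
\label{lem:profit}
If $M$ is total, then for every $k\ge1$ there is a trace $w$ with $\err(w)=0$
and $\halts(w)=k$. Otherwise $\halts(w)-\err(w)\le N$ for every trace $w$, where
$N$ is the least input on which $M$ does not halt.
\end{lem}

\begin{proof}
For the first statement, follow the true computation up to its $k$th return to
$h$.

For the second, let $i<j$ be consecutive indices at which the location is $h$,
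allowing $i=0$. Put $z=x_i(d)$, $z'=x_j(d)$ and $D=\sum_{i<t\le j}\|e_t\|$. The
instructions between $i$ and $j$ add exactly $1$ to the last counter, so
$z'\ge z+1-D$. We claim that
\[
\min(z',N)-\min(z,N)\ \ge\ 1-D .
\]
If $D=0$, then $M$ really halts on $z$. Hence $z<N$ by monotonicity, and
$z'=z+1$, which gives the claim. If $D\ge1$, then the last counter drops by at
most $D-1$, and truncating at $N$ cannot enlarge a drop.

Sum the claim over the $\halts(w)$ pairs $i<j$. The left side telescopes to at
most $N$, and the right side is at least $\halts(w)-\err(w)$.
\end{proof}

Next we write traces as words. The vector $x_i$ is written as
\[
c_i\ 0^{x_i(1)}1\ 0^{x_i(2)}1\cdots0^{x_i(d)}1,
\]
where the \emph{flag} $c_i$ is $1$ if $i=m$ and is $0$ otherwise. The other $d$
letters $1$ are called \emph{separators}. We identify a trace with the
concatenation of these blocks, and write $|w|$ for its number of letters. No
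trace is a proper prefix of another, and a deterministic finite automaton can
tell when a trace ends. A \emph{test} is a finite-state procedure, with rational
coins, that reads a trace and reports success or failure on its last letter.

\begin{lem}
\label{lem:tests}
From $M$ one can construct two tests whose success probabilities $f(w)$ and
$g(w)$ on a trace $w$ are less than $1$ and satisfy
\[
g(w)=64^{-|w|},\qquad f(w)\ \ge\ 2^{\err(w)-\halts(w)}\,g(w),
\]
with equality when $\err(w)=0$.
\end{lem}

\begin{proof}
Each test tosses some coins and succeeds iff all of them show heads. The test
for $g$ tosses one coin per letter, with probability $4^{-3}$ of heads.

The test for $f$ draws independent uniform sign vectors
$s_1,\dots,s_m\in\{-1,1\}^d$, and sets $s_{m+1}=0$. Since $x_0=0$, collecting
the terms in each $x_i$ gives
\begin{equation}
\label{eq:collect}
\sum_{i=1}^m s_i\cdot e_i=\sum_{i=1}^m\bigl(r_i\cdot x_i-s_i\cdot b_i\bigr),
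\qquad\text{where } r_i=s_i-A_{\ell_i}^{\mathsf T}s_{i+1}.
\end{equation}
Give each letter in the block of $x_i$ an exponent. The flag gets
$-s_i\cdot b_i$, each letter of $0^{x_i(j)}$ gets $r_i(j)$, and each separator
gets $0$. The exponents of all the letters add up to~\eqref{eq:collect}. They
are integers in $[-3,3]$, because $A_\ell$ is a $0$-$1$ matrix with at most two
ones in each column. On a letter with exponent $t$, the test tosses a coin with
probability $4^{t-3}$ of heads. On the flag of $x_i$ it also tosses a fair coin
if $\ell_i=h$. The last letter is a separator, so $f(w)<1$.

Finite memory is enough for this. On reading the flag of $x_i$, the test knows
$\ell_{i-1}$, $Z(x_{i-1})$ and $s_i$; for $i=1$ it draws $s_1$ at this moment.
It computes $\ell_i$ and $b_i$. It then draws $s_{i+1}$, or sets it to $0$ if
the flag is $1$, and computes $r_i$. During the rest of the block it counts
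separators and records $Z(x_i)$. One more bit remembers whether all coins have
shown heads.

Averaging over the independent signs gives
\[
f(w)=64^{-|w|}\,2^{-\halts(w)}\,\Exp\Bigl[4^{\sum_i s_i\cdot e_i}\Bigr]
=g(w)\,2^{-\halts(w)}\prod_{i=1}^m\prod_{j=1}^d
\frac{4^{e_i(j)}+4^{-e_i(j)}}{2}.
\]
The factor $(4^e+4^{-e})/2$ equals $1$ for $e=0$. For every other integer $e$ it
is at least $4^{|e|}/2\ge2^{|e|}$.
\end{proof}

Reading an infinite word $\alpha$ from the left splits it uniquely into traces
$w_1,w_2,\dots$. This list may be finite or empty, in which case the rest of
$\alpha$ never completes a trace. For $p\in\{f,g\}$ let
\[
\Div_p=\Bigl\{\alpha\in\Sigma^\omega\Bigm|\sum_i p(w_i)=\infty\Bigr\}.
\]

\begin{lem}
\label{lem:div}
$\Div_g\subseteq\Div_f$ iff $M$ is not total.
\end{lem}

\begin{proof}
We combine Lemmas~\ref{lem:profit} and~\ref{lem:tests}. If $M$ is not total,
then $f(w)\ge2^{-N}g(w)$ for every trace $w$, and the inclusion follows.

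If $M$ is total, then for each $k\ge1$ there is a trace $u_k$ with
$f(u_k)=2^{-k}g(u_k)$. Form $\alpha$ by writing $64^{|u_k|}$ copies of $u_k$,
for $k=1,2,\dots$ in turn. The copies of $u_k$ contribute $1$ to the sum for $g$
and $2^{-k}$ to the sum for $f$. Hence $\alpha\in\Div_g\setminus\Div_f$.
\end{proof}

\begin{lem}
\label{lem:automata}
For $p\in\{f,g\}$ one can construct RatPBAs $\cB_p$ and $\cN_p$ with
\[
\Lpos(\cB_p)=\Lone(\cB_p)=\Div_p,\qquad
\Lpos(\cN_p)=\Sigma^\omega\setminus\Div_p .
\]
Moreover, $\cN_p$ has just one non-final state, and this state is absorbing.
\end{lem}

\begin{proof}
Both automata run the test for $p$ afresh on each of $w_1,w_2,\dots$. The
outcomes are independent, and the $i$th is a success with probability $p(w_i)$.

The automaton $\cB_p$ is in a final state exactly when a test has just
succeeded. By the Borel--Cantelli lemmas, it accepts with probability $1$ on
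$\Div_p$ and with probability $0$ elsewhere.

The automaton $\cN_p$ enters its absorbing non-final state at the first success.
It accepts with probability $\prod_i(1-p(w_i))$. Since every $p(w_i)<1$, this is
positive iff $\sum_ip(w_i)<\infty$.
\end{proof}

\begin{thm}
\label{thm:probable}
Fix a finite alphabet $\Sigma$ with at least two letters. For RatPBAs $\cB$ and
$\cB'$ over $\Sigma$, each of the following questions is $\Stwo$-complete:
\[
\Lpos(\cB)=\emptyset,\qquad
\Lpos(\cB)=\Sigma^\omega,\qquad
\Lpos(\cB)\subseteq\Lpos(\cB').
\]
\end{thm}

\begin{proof}
All three are in $\Stwo$ by Corollary~\ref{cor:upper}. For hardness, by
Proposition~\ref{prop:total} and Lemma~\ref{lem:div}, it suffices to express
$\Div_g\subseteq\Div_f$ as an instance of each question. We use the automata of
Lemma~\ref{lem:automata}.

\emph{Emptiness.} Take the product of $\cB_g$ and $\cN_f$. The non-final state
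of $\cN_f$ is absorbing, so a run of the product accepts iff both components do.
The acceptance probabilities therefore multiply, and the probable semantics is
$\Div_g\setminus\Div_f$.

\emph{Universality.} Take the automaton that tosses a fair coin as part of its
first transition, and accordingly simulates $\cN_g$ or $\cB_f$ on the whole
input. Its probable semantics is $(\Sigma^\omega\setminus\Div_g)\cup\Div_f$.

\emph{Containment.} Take $\cB=\cB_g$ and $\cB'=\cB_f$.
\end{proof}

\section{Almost-sure semantics}
\label{sec:alsure}

No further construction is needed here, because $\cB_g$ and $\cB_f$ accept every
word with probability $0$ or $1$.

\begin{thm}
\label{thm:alsure}
Fix a finite alphabet $\Sigma$ with at least two letters. For RatPBAs $\cB$ and
$\cB'$ over $\Sigma$, the question $\Lone(\cB)\subseteq\Lone(\cB')$ is
$\Stwo$-complete.
\end{thm}

\begin{proof}
For the upper bound, apply Corollary~\ref{cor:upper} to
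$\Lone(\cB)\setminus\Lone(\cB')$. By Lemmas~\ref{lem:div}
and~\ref{lem:automata}, we have $\Lone(\cB_g)\subseteq\Lone(\cB_f)$ iff $M$ is
not total. Proposition~\ref{prop:total} now gives the lower bound.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The four problems have the same complexity for common reasons. They lie in
$\Stwo$ because each asks only which spectra occur, and a spectrum is certified
by a frame together with one finite word for each level of accuracy. They are
$\Stwo$-hard because each can ask whether the success probability of one
finite-state test is bounded by a constant multiple of that of another. The
reduction also shows that containment remains $\Stwo$-hard for RatPBAs whose
acceptance probabilities are all $0$ or $1$.

\begin{thebibliography}{CLMPW22}

\bibitem[ABK11]{ABK11}
S.~Almagor, U.~Boker, and O.~Kupferman.
What's decidable about weighted automata?
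In \emph{Proceedings of ATVA}, 2011.

\bibitem[BBG08]{BBG08}
C.~Baier, N.~Bertrand, and M.~Gr\"o{\ss}er.
On decision problems for probabilistic B\"uchi automata.
In \emph{Proceedings of FoSSaCS}, LNCS 4962, pages 287--301, 2008.

\bibitem[BG05]{BG05}
C.~Baier and M.~Gr\"o{\ss}er.
Recognizing $\omega$-regular languages with probabilistic automata.
In \emph{Proceedings of LICS}, pages 137--146, 2005.

\bibitem[BGB12]{BGB12}
C.~Baier, M.~Gr\"o{\ss}er, and N.~Bertrand.
Probabilistic $\omega$-automata.
\emph{Journal of the ACM}, 59(1), 2012.

\bibitem[CKMP22]{CKMP22}
D.~Chistikov, S.~Kiefer, A.~S. Murawski, and D.~Purser.
The big-O problem.
\emph{Logical Methods in Computer Science}, 18(1), 2022. arXiv:2007.07694.

\bibitem[CL89]{CL89}
A.~Condon and R.~J. Lipton.
On the complexity of space bounded interactive proofs.
In \emph{Proceedings of FOCS}, pages 462--467, 1989.

\bibitem[CLMPW22]{CLMPW22}
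W.~Czerwi\'nski, E.~Lefaucheux, F.~Mazowiecki, D.~Purser, and M.~A. Whiteland.
The boundedness and zero isolation problems for weighted automata over
nonnegative rationals.
In \emph{Proceedings of LICS}, 2022. Full version: arXiv:2205.13516.

\bibitem[CSV11]{CSV11}
R.~Chadha, A.~P. Sistla, and M.~Viswanathan.
Power of randomization in automata on infinite strings.
\emph{Logical Methods in Computer Science}, 7(3:22):1--31, 2011.
arXiv:1109.2536.

\bibitem[CSV13]{CSV13}
R.~Chadha, A.~P. Sistla, and M.~Viswanathan.
Probabilistic automata with isolated cut-points.
In \emph{Proceedings of MFCS}, LNCS 8087, pages 254--265, 2013.

\bibitem[CT12]{CT12}
K.~Chatterjee and M.~Tracol.
Decidable problems for probabilistic automata on infinite words.
In \emph{Proceedings of LICS}, 2012. arXiv:1107.2091.

\bibitem[Fij14]{Fij14}
N.~Fijalkow.
What is known about the value 1 problem for probabilistic automata?
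arXiv:1410.3770, 2014.

\bibitem[Fre81]{Fre81}
R.~Freivalds.
Probabilistic two-way machines.
In \emph{Proceedings of MFCS}, LNCS 118, pages 33--45, 1981.

\bibitem[GO10]{GO10}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: Decidable and undecidable problems.
In \emph{Proceedings of ICALP}, pages 527--538, 2010.

\bibitem[Min67]{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem[Rot24]{Rot24}
G.~Rote.
Probabilistic finite automaton emptiness is undecidable.
arXiv:2405.03035, 2024.

\bibitem[Wil91]{Wil91}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
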